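\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{{\mathbb{R}}}

\title{Skewness, kurtosis and the number of moments\\
needed for testing normality against\\ infinitely divisible alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ independent observations are distributed as a L\'evy
process at time $m\to\infty$, where the process has finite variance
and a bounded density at some time. When the third cumulant exists and
is nonzero, we prove that the skewness test is asymptotically as
powerful as the best invariant test of normality, uniformly in $n$, if
and only if the tail of the L\'evy measure is $o(t^{-4}\log^2t)$. When
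the third cumulant is zero and the fourth exists, the corresponding
condition for the kurtosis test is $o(t^{-6}\log^3t)$. If the tail
condition fails, then for every $c<1/2$ no test based on the first
$c\log n$ sample moments has this property. For regularly varying
tails with exponent strictly between 2 and the critical value, and for
nearly normal symmetric stable laws, we find the exact efficiency of
$c\log n$ moments. It increases from 0 at $c=0$ to 1 at $c=1/2$.
\end{abstract}

\section{Introduction}

In 1947, R.C.\ Geary suggested a warning for textbooks of statistics:
\begin{quote}
``Normality is a myth; there never was, and never will be, a normal
distribution.''
\end{quote}
A sum of many small terms is only nearly normal, but it takes a large
sample to see the difference. \cite{Geary} compared tests based on
moments of different orders in large samples, and \cite{Pearson} had
expected the moment coefficients to be the most efficient criteria
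when the sample is large and the departure from normality is small.
\cite{TMK} proved a version of Pearson's statement in which the sample
size $n$ is fixed. One of their main examples is the family of laws of
$X(m)/\sqrt m$, $m\to\infty$, where $X$ is a L\'evy process with
enough moments. The locally best invariant (LBI) test is the skewness
test if the third cumulant is nonzero, and the kurtosis test
otherwise.

For fixed $n$ the power of every test tends to its level. In this
paper we ask whether the two tests are still best when $n$ is large
enough for them to have power. For processes with a bounded density at
some time, and with the relevant third or fourth moment, the answer is
a dichotomy (Theorem \ref{thm:iff}). If the tail of the L\'evy measure
is $o(t^{-4}\log^2t)$ in the case of the skewness, or
$o(t^{-6}\log^3t)$ in the case of the kurtosis, then this single
coefficient is asymptotically best uniformly in $n$. Otherwise no
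function of the first $c\log n$ sample moments is, for any $c<1/2$.
The constant $1/2$ cannot be increased. For regularly varying tails
with exponent strictly between 2 and the critical value we obtain the
exact efficiency of $c\log n$ moments, and it reaches one at $c=1/2$
(Theorem \ref{thm:rv}). We also show that a better test can reduce the
sample size required by the LBI test almost to its square root, and no
further (Corollary \ref{co:root}).

The exponents 4 and 6 occur in the entropic central limit theorem of
\cite{BCG}, who obtained the terms of order $1/m$ and $1/m^2$ in the
relative entropy of a normalized sum under four and six moments,
respectively. Our tail conditions are weaker than these moment
conditions, and for the testing problem they are necessary. What
happens when they fail is related to the detection of sparse mixtures.
The role of the level $\sqrt{2\log n}$, and limit experiments with a
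normal and a Poisson part, are well known there; see \cite{Ingster},
\cite{DJ} and \cite{DitzhausJanssen}. Those papers do not study tests
restricted to a given number of moments.

Lower bounds for polynomial statistics are commonly expressed through
the low-degree likelihood ratio (e.g.\ \cite{KWB}). That quantity
compares the mean of a polynomial with its null standard deviation,
and does not by itself bound the power of an arbitrary function of the
moments. The closest result of the latter kind known to us is due to
\cite{HKKLMT}. For noisy versions of alternatives that satisfy a
low-degree bound, they exclude tests based on symmetric polynomials of
degree up to the order $\log n/\log\log n$. Our alternatives are more
special, but for them we reach the order $\log n$, with the exact
constant and the exact power. The main tool is the integration by
parts of Malliavin's calculus, which was applied to sums of
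independent variables by \cite{BC}, among others. Here it is used in a
dimension that grows with $n$.

The rest of the paper is arranged as follows. Section \ref{sec:main}
gives the limiting power of the best moment test against a general
sequence of infinitely divisible laws. Section \ref{sec:id} applies
this to the family generated by a L\'evy process, and Section
\ref{sec:stable} to the stable family. The longer proofs are in
Appendix \ref{app:proofs}, and the estimates of Hermite polynomials
that they use are in Appendix \ref{app:hermite}.

\section{Asymptotically best moment tests of normality}
\label{sec:main}

Let $x_1,\dots,x_n$ be i.i.d.\ with distribution $F$, and put
\[
z_i=\frac{x_i-\bar x}{s},\qquad
s^2=\frac1n\sum_{i=1}^n(x_i-\bar x)^2,\qquad
\tilde m_l=\frac1n\sum_{i=1}^nz_i^l .
\]
Fix a level $\alpha\in(0,1)$. Let $\pi_k(n,F)$ be the largest power at
$F$ of a level $\alpha$ test of normality, possibly randomized, that
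depends only on $(\tilde m_3,\dots,\tilde m_k)$. Let $\pi_\infty(n,F)$
be the power of the most powerful location-scale invariant test. Then
$\pi_k\le\pi_\infty$, and $\pi_\infty$ is nondecreasing in $n$.

We write $\phi$ and $\Phi$ for the standard normal density and
distribution function, and $u_\alpha=\Phi^{-1}(1-\alpha)$. The Hermite
polynomials are $H_l$, so that $h_l=H_l/\sqrt{l!}$ are orthonormal with
respect to $\phi$. Throughout,
\[
L=\log n,\qquad R=\sqrt{2\log n}.
\]

The following function describes what $c\log n$ moments can detect.
For $0<c<1/2$ define $\tau>0$ and $r(c)$ by
\begin{equation}
\label{eq:r}
\frac1c=1+\tau+e^{-\tau},\qquad r(c)=c\,(1+\cosh\tau).
\end{equation}
Put $r(0)=\infty$, and $r(c)=1$ for $1/2\le c\le\infty$. Since
$dr/d\tau=c^2\tau\sinh\tau$, the function $r$ decreases strictly and
continuously from $\infty$ to 1 on $[0,1/2]$. For example
$r(1/4)\approx2.64$ and $r(1/3)\approx1.41$.

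Let $n\to\infty$ through a sequence of integers, and let $F_n$ be
infinitely divisible with characteristic function $\psi_n$ and L\'evy
measure $\nu_n$. By the L\'evy measure we mean the intensity of the
jumps, without a factor $x^2$. A variable with law $F_n$ is an
independent sum $Y+J$, where the compound Poisson variable $J$ is the
sum of the jumps larger than $1/L$ in absolute value. The variable $Y$
has all moments, and we denote its cumulants by $\gamma_1,\gamma_2,\dots$.

\begin{assumption}
\label{ass:1}\quad

\noindent (i)
$\sqrt n\,(\gamma_1,\ \gamma_2-1,\ \gamma_3/\sqrt6,\ \gamma_4/\sqrt{24})
\to(0,0,\delta_3,\delta_4)\in\R^4$.

\noindent (ii) $n\nu_n(|x|>1/L)=O(L^K)$ for some $K$. Furthermore there
is a finite nonincreasing function $\Lambda$ on $(0,\infty)$, with
$\Lambda(\infty):=\lim_{r\to\infty}\Lambda(r)=0$, such that
\[
n\nu_n(x^2>2rL)\to\Lambda(r)
\]
at every continuity point $r$ of $\Lambda$.

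\noindent (iii) $\int_{|t|>L/2}|\psi_n(t)|\,dt=o(1/n)$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{ass:1} holds, and put
$\delta=(\delta_3^2+\delta_4^2)^{1/2}$. Let $4\le k=k_n\le\infty$ with
$k/\log n\to c\in[0,\infty]$. If $\Lambda$ is continuous at $1$ and at
$r(c)$, then
\begin{equation}
\label{eq:envelope}
\pi_k(n,F_n)\to 1-e^{-\Lambda(r(c))}\,\Phi(u_\alpha-\delta).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. It shows that the sample
behaves like a sample from an Edgeworth approximation, in which a
Poisson number of observations have been replaced by outliers of size
comparable to $R$. The Edgeworth part is best detected by a linear
combination of $\tilde m_3$ and $\tilde m_4$. An unrestricted test
also detects the outliers beyond $R$, whereas $c\log n$ moments detect
only those beyond $\sqrt{r(c)}\,R$.

The difficulty in the last statement is that the moments are known
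exactly. Even a very small change in them might move the moment vector
to a set which is unlikely under normality. The next proposition rules
this out. Let $\|\cdot\|_{\rm TV}$ be the total variation norm and
$|\cdot|$ the Euclidean norm.

\begin{proposition}
\label{prop:smooth}
Fix $0<c<1/2$. Let $\xi_1,\dots,\xi_n$ be independent standard normal
variables and $W=\sum_{i=1}^n(h_1(\xi_i),\dots,h_k(\xi_i))^\top$. Then,
uniformly in $k\le c\log n$ and $v\in\R^k$,
\[
\|{\rm Law}(W+v)-{\rm Law}(W)\|_{\rm TV}
\le o(1)+C\,\frac{(\log n)^{3/2}}{\sqrt n}\,|v| .
\]
\end{proposition}

We note that invariance plays no part in the upper bound on the power
in (\ref{eq:envelope}). Its proof applies to every test based on the
first $k$ raw moments that has level $\alpha$ at $N(0,1)$.

\section{The infinitely divisible family}
\label{sec:id}

Let $X(m)$, $m\ge0$, be a L\'evy process with L\'evy measure
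$\nu\ne0$. Write $\psi$ for the characteristic function of $X(1)$,
$\kappa_l$ for its cumulants when they exist, and
\[
G(t)=\nu(|u|>t),\qquad P_m={\rm Law}\big(X(m)/\sqrt m\big).
\]

\begin{assumption}
\label{ass:2}
$X(1)$ has mean $0$ and variance $1$, and
$\int|\psi(t)|^{m_0}dt<\infty$ for some $m_0>0$.
\end{assumption}

The last condition is equivalent to $X(m)$ having a bounded density
for some $m$. Some smoothness is indispensable, since a lattice law is
recognized from a few exact observations however large $m$ is.

\subsection{Uniform optimality of the skewness and the kurtosis}

As in Section 3.2 of \cite{TMK} there are two cases, which we index by
$j=3,4$.
\begin{description}
\item[Case 3.] $E|X(1)|^3<\infty$ and $\kappa_3>0$.
\item[Case 4.] $EX(1)^4<\infty$ and $\kappa_3=0$.
\end{description}
A negative $\kappa_3$ is reduced to Case 3 by changing signs. In Case
4 we have $\kappa_4=\int u^4\nu(du)>0$. For $n\ge4$ let $\beta_j(n,m)$
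be the power at $P_m$ of the size $\alpha$ test that rejects for large
$\tilde m_j$. This test needs a sample of order $m^{j-2}$, whatever
the tail of $\nu$ may be.

\begin{proposition}
\label{prop:power}
Under Assumption \ref{ass:2}, in Case $j$, as $n,m\to\infty$,
\[
\beta_j(n,m)-\Phi\Big(\kappa_j\sqrt{\frac{n}{j!\,m^{j-2}}}-u_\alpha\Big)\to0 .
\]
\end{proposition}

We can now state the dichotomy.

\begin{theorem}
\label{thm:iff}
Under Assumption \ref{ass:2}, in Case $j$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{n\ge4}\{\pi_\infty(n,P_m)-\beta_j(n,m)\}\to0$ as $m\to\infty$.
\item[(b)] $G(t)=o\big((t^{-2}\log t)^{j-1}\big)$ as $t\to\infty$.
\item[(c)] For some $c\in(0,1/2)$, with $k_n=\max(4,\lfloor c\log n\rfloor)$,
\[
\sup_{n\ge4}\{\pi_\infty(n,P_m)-\pi_{k_n}(n,P_m)\}\to0
\quad\text{as } m\to\infty .
\]
\end{itemize}
\end{theorem}

The proofs are in Appendices \ref{app:power} and \ref{app:iff}.
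Condition (b) says that, among $n\asymp m^{j-2}$ copies of the process
on $[0,m]$, there is unlikely to be any jump of size $\sqrt{m\log n}$.
It holds if $E|X(1)|^{2j-2}<\infty$. Thus for the Gamma and the
double-exponential examples of \cite{TMK} the LBI test is
asymptotically best uniformly in the sample size.

\subsection{Regularly varying tails}

When $G$ is regularly varying we can measure the loss exactly.

\begin{theorem}
\label{thm:rv}
Suppose that Assumption \ref{ass:2} holds and that $G$ is regularly
varying at infinity with index $-a$, where either $2<a<4$, or
$4\le a<6$ and $\kappa_3=0$. Put
\[
N(m)=\frac{1}{m\,G\big(\sqrt{(a-2)\,m\log m}\big)} .
\]
If $m\to\infty$, $n/N(m)\to\lambda\in(0,\infty)$, $4\le k\le\infty$ and
$k/\log n\to c\in[0,\infty]$, then
\[
\pi_k(n,P_m)\to1-(1-\alpha)\exp\big(-\lambda\,r(c)^{-a/2}\big).
\]
\end{theorem}

Hence the efficiency of $c\log n$ moments, defined as the limiting
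ratio of the sample sizes that give the same power, is $r(c)^{-a/2}$.
It is zero for $o(\log n)$ moments, and it equals one if and only if
$c\ge1/2$. We do not claim that $\frac12\log n$ moments suffice when
$G$ is irregular.

The following corollary shows how much can be gained over the sample
size $m^{j-2}$ of Proposition \ref{prop:power}.

\begin{corollary}
\label{co:root}
Under Assumption \ref{ass:2}, in Case $j$, $\pi_\infty(n,P_m)\to\alpha$
whenever $m\to\infty$ and $n=O(m^{(j-2)/2}(\log m)^{j/2})$. On the other
hand, for each $0<\epsilon<(j-2)/2$ there is a process in Case $j$,
satisfying Assumption \ref{ass:2}, such that for
$n\sim m^{(j-2)/2+\epsilon}$
\[
\pi_\infty(n,P_m)\to1,\qquad\beta_j(n,m)\to\alpha .
\]
\end{corollary}

Both results are proved in Appendix \ref{app:rv}. As an example, take a
Brownian motion with added symmetric jumps and $G(t)\sim Ct^{-5}$. The
kurtosis test needs a sample of order $m^2$, while the best test needs
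one of order $m^{3/2}(\log m)^{5/2}$. If instead $G(t)\sim Ct^{-6}$,
the kurtosis test is asymptotically best, although the sixth moment is
infinite.

\section{The symmetric stable family}
\label{sec:stable}

The stable family is non-regular at the normal law; see
\cite{DuMouchel} and Section 4 of \cite{TMK}, where the LBI test is
interpreted as a test for outliers. Theorem \ref{thm:main} does not
require a finite variance, and it gives the efficiency of Theorem
\ref{thm:rv} with $a=2$.

\begin{theorem}
\label{thm:stable}
Let $F_n$ have the characteristic function $\exp(-|t|^{2-\theta}/2)$,
where $n\theta/(4\log n)\to\lambda\in(0,\infty)$. If $4\le k\le\infty$
and $k/\log n\to c\in[0,\infty]$, then
\[
\pi_k(n,F_n)\to1-(1-\alpha)\exp\big(-\lambda/r(c)\big).
\]
\end{theorem}

\begin{proof}
The L\'evy density is $c_\theta|x|^{\theta-3}$, where
\[
c_\theta=\frac{\Gamma(3-\theta)\sin(\pi\theta/2)}{2\pi}
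=\frac\theta2\,(1+O(\theta)).
\]
Thus $\gamma_1=\gamma_3=0$,
$\gamma_2=2c_\theta L^{-\theta}/\theta=1+O(\theta\log L)$ and
$\gamma_4=O(\theta)$, which gives Assumption \ref{ass:1}(i) with
$\delta=0$. Since $\nu_n(|x|>y)=2c_\theta y^{\theta-2}/(2-\theta)$,
part (ii) holds with $\Lambda(r)=\lambda/r$. Part (iii) follows from
$|\psi_n(t)|\le\exp(-|t|^{3/2}/2)$ for $|t|\ge1$ and $\theta\le1/2$.
\end{proof}

\appendix
\section{Proofs}
\label{app:proofs}

Below, $C$ is a constant that may change from line to line, and
inequalities are asserted for all sufficiently large $n$. We use
$h_l'=\sqrt l\,h_{l-1}$ and $xh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$.
They show that, in the norm of $L^2(\phi)$, a polynomial $f$ of degree
at most $l$ satisfies
\begin{equation}
\label{eq:norms}
\|f'\|\le\sqrt l\,\|f\|,\qquad\|xf\|\le2\sqrt{l+1}\,\|f\| .
\end{equation}

\subsection{Proof of Proposition \ref{prop:smooth}}

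We produce the shift $v$ by moving all the observations slightly. Let
$p=(h_0,\dots,h_{k-1})^\top$ and $D={\rm diag}(\sqrt1,\dots,\sqrt k)$.
Then
\[
\partial W/\partial\xi_i=Dp(\xi_i),\qquad |p'(x)|\le\sqrt k\,|p(x)|,
\qquad E|p(\xi_1)|^2=k .
\]
Since $r(c)>1$, Lemma \ref{lem:hermite}(i) gives $\eta>0$ such that
$|p(x)|^2\le n^{1-\eta}$ for $|x|\le R$. Take a smooth function
$0\le w\le1$ with $|w'|\le2$, equal to 1 for $|x|\le R-1$ and to 0 for
$|x|\ge R$. Put
\[
M=\frac1n\sum_{i=1}^nw(\xi_i)p(\xi_i)p(\xi_i)^\top .
\]

We first show that $M$ is close to the identity. (Controlling such a
Gram matrix by $\sup|p|^2$ is familiar in least squares approximation;
see \cite{CDL}.) Let $d=\lfloor(1-2c)L/4\rfloor$. By (\ref{eq:norms})
and Markov's inequality,
\[
E\big[|p(\xi_1)|^2;\,|\xi_1|>R-1\big]
\le k\Big(\frac{4(k+d)}{(R-1)^2}\Big)^{d}
\le k\Big(\frac12+c+o(1)\Big)^d\to0 .
\]
This bounds $\|EM-I\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.
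Also
\[
E\|M-EM\|_F^2\le n^{-1}E[w(\xi_1)^2|p(\xi_1)|^4]\le kn^{-\eta}.
\]
Therefore $E\|M-I\|_F^2\to0$.

Let $\chi=\chi_0(\|M-I\|_F^2)$, where $\chi_0$ is a fixed smooth
function with values in $[0,1]$, equal to 1 on $[0,1/8]$ and to 0 on
$[1/4,\infty)$. Then $E(1-\chi)\to0$, and $M^{-1}$ has operator norm at
most 2 where $\chi\neq0$. Define
\[
b=\frac\chi n\,M^{-1}D^{-1}v,\qquad U_i=w(\xi_i)\,p(\xi_i)^\top b,
\]
with $b=0$ where $\chi=0$. The $U_i$ are smooth and bounded, with
bounded first derivatives, and
$\sum_iU_i\,\partial W/\partial\xi_i=nDMb=\chi v$. Let $f$ be smooth
with compact support and $|f|\le1$. Writing
$\partial_i=\partial/\partial\xi_i$ and integrating by parts, we get
\[
\frac{d}{dt}E[\chi f(W+tv)]
=E\sum_iU_i\,\partial_i\{f(W+tv)\}=E[f(W+tv)(S_1-S_2)],
\]
where
\[
S_1=b^\top\sum_i\{\xi_i\,(wp)(\xi_i)-(wp)'(\xi_i)\},\qquad
S_2=\sum_i(wp)(\xi_i)^\top\partial_ib .
\]

The vectors in braces are i.i.d.\ with mean zero and have norm at most
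$C\sqrt L\,|p(\xi_i)|$. As $|b|\le2|v|/n$, it follows that
$E|S_1|\le CL|v|/\sqrt n$. Differentiating $\chi$ and $M^{-1}$ gives
\[
|\partial_ib|\le C\frac{|v|}{n}\|\partial_iM\|_F
\le C\frac{|v|\sqrt L}{n^2}\,|p(\xi_i)|^2 .
\]
Since $|wp|\le\sqrt n$ everywhere,
$E|S_2|\le Ck\sqrt L\,|v|/\sqrt n$. Integrating over $0\le t\le1$ we
obtain
\[
|Ef(W+v)-Ef(W)|\le2E(1-\chi)+CL^{3/2}|v|/\sqrt n .
\]
The supremum of the left-hand side over $f$ is the total variation
norm. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

For finite measures with densities $f_1,f_2$ let
$d_H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. The metric $d_H$ does
not increase when the same measure is added to both arguments. We have
$d_H^2\le\|f_1-f_2\|_{\rm TV}$ and
$(\sqrt{f_1}-\sqrt{f_2})^2\le(f_1-f_2)^2/f_2$. For probability measures
the $n$-fold products differ by at most $2\sqrt n\,d_H$ in total
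variation.

Put $q=\delta_3h_3+\delta_4h_4$ and define the probability density
\[
p_n=\phi\cdot\Big(1+\frac{q}{2\sqrt n}\Big)^2\Big/\Big(1+\frac{\delta^2}{4n}\Big).
\]

\begin{lemma}
\label{lem:mixture}
Under the hypotheses of Theorem \ref{thm:main} there are measures
$\mu_1=\mu_{1,n}$, of total mass $\epsilon=\epsilon_n$, such that
\[
d_H^2\big(F_n,\,(1-\epsilon)p_n+\mu_1\big)=o(1/n),\qquad n\epsilon\to\Lambda(1),
\]
and $n\mu_1(y^2>2rL)\to\Lambda(r)$ at each continuity point $r\ge1$.
\end{lemma}

\begin{proof}
Let $\rho=\nu_n(|x|>1/L)=O(L^K/n)$ and $\Psi(\zeta)=Ee^{\zeta Y}$.
Since $|\Psi(it)|\le e^{2\rho}|\psi_n(t)|$ is integrable, $Y$ has a
density $g$. We first prove
\begin{equation}
\label{eq:small}
d_H^2(g,p_n)=o(1/n).
\end{equation}
The function $g^*=\phi\cdot(1+q/\sqrt n)$ has the Laplace transform
\[
\Psi^*(\zeta)=e^{\zeta^2/2}\Big(1+\frac{\hat q(\zeta)}{\sqrt n}\Big),\qquad
\hat q(\zeta)=\frac{\delta_3\zeta^3}{\sqrt6}+\frac{\delta_4\zeta^4}{\sqrt{24}} .
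\]
For $|y|\le2R$ we have $1/\phi(y)\le C\int_{-2R}^{2R}e^{2sy-2s^2}ds$.
Hence by Plancherel's theorem
\begin{equation}
\label{eq:plancherel}
\int_{-2R}^{2R}\frac{(g-g^*)^2}{\phi}\,dy\le
C\int_{-2R}^{2R}\int_{-\infty}^\infty
e^{-2s^2}|\Psi(s+it)-\Psi^*(s+it)|^2\,dt\,ds .
\end{equation}

The jumps of $Y$ are bounded by $1/L$. So for $|\zeta|\le L$ the
L\'evy--Khintchine formula gives
\[
\Psi(\zeta)=\exp\Big(\sum_{l=1}^4\frac{\gamma_l\zeta^l}{l!}
+O\big(\gamma_4|\zeta|^5/L\big)\Big).
\]
By Assumption \ref{ass:1}(i), uniformly in this disc,
\[
|\Psi(\zeta)-\Psi^*(\zeta)|=o(n^{-1/2})\,(1+|\zeta|^5)\,|e^{\zeta^2/2}| .
\]
As $e^{-2s^2}|e^{\zeta^2/2}|^2=e^{-s^2-t^2}$ for $\zeta=s+it$, the
range $|t|\le L/2$ contributes $o(1/n)$ to (\ref{eq:plancherel}). We
also get $\Psi(s)\le2e^{s^2/2}$ for $|s|\le2R$. For such $s$ we have
$e^{sx}\ge1/2$ on $|x|\le1/L$. Therefore, if $\sigma_n^2$ is the
variance of the Gaussian component,
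\[
\frac{|\Psi(s+it)|^2}{\Psi(s)^2}
=\exp\Big(-\sigma_n^2t^2-2\int_{|x|\le1/L}e^{sx}(1-\cos tx)\,\nu_n(dx)\Big)
\le|\Psi(it)| .
\]
By Assumption \ref{ass:1}(iii) and the explicit form of $\Psi^*$, the
range $|t|>L/2$ also contributes $o(1/n)$.

Now $p_n\ge\phi/2$ on $[-2R,2R]$ and $\int(p_n-g^*)^2/\phi=O(n^{-2})$.
Outside this interval $p_n$ has mass $o(1/n)$, and $g$ has mass at most
$e^{-4R^2}\{\Psi(2R)+\Psi(-2R)\}=O(n^{-4})$. This proves
(\ref{eq:small}). In particular $\|g-\phi\|_{\rm TV}=O(n^{-1/2})$.

Let $\mu$ be the convolution of $\phi$ with the restriction of $\nu_n$
to $|x|>1/L$. Conditioning on the number of jumps in $J$ we find
\[
\|F_n-e^{-\rho}g-\mu\|_{\rm TV}=O(\rho^2+\rho n^{-1/2})=o(1/n).
\]
Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $|y|\le R-1$
and to $|y|>R-1$. Both the mass and the density of $\mu$ are at most
$\rho$, so
\[
d_H^2(p_n+\mu_0,p_n)\le\frac{2\rho^2}{\phi(R-1)}
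=O\big(L^{2K}e^{-R}/n\big)=o(1/n).
\]
Multiplying a probability density by $1+O(\rho)$ moves it by
$O(\rho)=o(n^{-1/2})$ in $d_H$. Thus consecutive members of the list
\[
F_n,\quad e^{-\rho}g+\mu_0+\mu_1,\quad p_n+\mu_0+\mu_1,\quad
p_n+\mu_1,\quad(1-\epsilon)p_n+\mu_1
\]
are at distance $o(n^{-1/2})$.

Finally, for each small $\eta>0$, the part of $\mu$ in which the normal
summand exceeds $\eta R$ in absolute value has mass at most
$2\rho n^{-\eta^2}=o(1/n)$. By Assumption \ref{ass:1}(ii) it follows
that $n\mu(|y|>y_n)\to\Lambda(r)$ whenever $y_n\sim\sqrt r\,R$ and $r$
is a continuity point. Take $y_n=R-1$ and $y_n=\sqrt r\,R$.
\end{proof}

By the lemma we may generate the sample as follows, with an error
$o(1)$ in the power of every test. Draw $\xi=(\xi_1,\dots,\xi_n)$
i.i.d.\ from $p_n$. Independently mark each index with probability
$\epsilon$, and at a marked index replace $\xi_i$ by an independent
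\emph{outlier} with law $\mu_1/\epsilon$. Call the result $x$. The
number of outliers is $O_P(1)$, the values $\xi_i$ that they replace
are $O_P(1)$, and the outliers are $O_P(R)$ because
$\Lambda(\infty)=0$. The event $E_r$ that no outlier has square larger
than $2rL$ is independent of $\xi$, and $P(E_r)\to e^{-\Lambda(r)}$ at
continuity points $r\ge1$.

Since $\sqrt n(\sqrt{p_n}-\sqrt\phi)\to q\sqrt\phi/2$ in $L^2$, the log
likelihood ratio of $p_n^{\otimes n}$ to $\phi^{\otimes n}$ is
$n^{-1/2}\sum q(\xi_i)-\delta^2/2+o_P(1)$, and the two sequences are
mutually contiguous (Chapters 6 and 7 and Lemma 25.14 of \cite{vdV}).
By the Neyman--Pearson lemma, every sequence of level $\alpha$ tests
$T$ satisfies
\begin{equation}
\label{eq:np}
\liminf E[1-T(\xi)]\ge\Phi(u_\alpha-\delta).
\end{equation}

\medskip\noindent\emph{Upper bound on the power.}
With probability tending to $e^{-\Lambda(1)}$ no index is marked. This
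event is independent of $\xi$, so (\ref{eq:np}) gives the required
bound when $c\ge1/2$.

Let $c<1/2$. Fix a continuity point $r\in(1,r(c))$, and choose
$c'\in(c,1/2)$ with $r<r(c')$. A test $T$ based on
$\tilde m_3,\dots,\tilde m_k$ is a function of
$W(x)=\sum_i(h_1(x_i),\dots,h_k(x_i))^\top$. By Lemma
\ref{lem:hermite}(i), applied with $c'$, there is $\eta>0$ such that
$v=W(x)-W(\xi)$ satisfies $|v|\le n^{1/2-\eta}$ on $E_r$, apart from an
event of probability $o(1)$.

Let $n'=\lfloor n/L\rfloor$. With probability tending to one none of
the first $n'$ indices is marked, and then $v$ does not involve
$\xi_1,\dots,\xi_{n'}$. Since $n'd_H^2(p_n,\phi)\to0$, we may take
these $n'$ variables to be standard normal, with a further error
$o(1)$. Condition on all the other variables and on the marks. As
$k\le c'\log n'$, Proposition \ref{prop:smooth} with sample size $n'$
gives
\[
E[1-T(x);E_r]=E[1-T(\xi);E_r]+o(1)=P(E_r)\,E[1-T(\xi)]+o(1).
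\]
Hence $\liminf E[1-T(x)]\ge e^{-\Lambda(r)}\Phi(u_\alpha-\delta)$. Now
let $r\uparrow r(c)$.

\medskip\noindent\emph{Lower bound on the power.}
Let $(e_3,e_4)$ be a unit vector such that
$(\delta_3,\delta_4)=\delta(e_3,e_4)$, and put
\[
U=\sqrt n\,\{e_3\tilde m_3/\sqrt6+e_4(\tilde m_4-3)/\sqrt{24}\}.
\]
Under $N(0,1)$ the delta method gives
$U=n^{-1/2}\sum_i(e_3h_3+e_4h_4)(x_i)+o_P(1)$. So $U$ is asymptotically
$N(0,1)$ under the null hypothesis, and $U(\xi)$ is asymptotically
$N(\delta,1)$ by Le Cam's third lemma. The outliers change the first
four raw moments by $O_P(L^2/n)$, whence $U(x)=U(\xi)+o_P(1)$. This
settles the case $c=0$.

Let $c>0$. Fix a continuity point $r>r(c)$, and choose
$0<c'<\min(c,1/2)$ with $r(c')<r$. Let $l$ be the largest even integer
not exceeding $c'L$. Then $l\le k$, and
\[
V=\sum_{i=1}^nh_l(z_i)
\]
is a function of $\tilde m_3,\dots,\tilde m_l$. Write $z_i=A+Bx_i$.
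Both under $N(0,1)$ and under the alternative, $|A|+|B-1|\le L/\sqrt n$
with probability tending to one. On polynomials of degree at most $l$,
the map $f(y)\mapsto f(A+By)$ equals
$\exp\{(\log B)\,y\,d/dy\}\exp\{A\,d/dy\}$. By (\ref{eq:norms}) it is
then within $O(L^2/\sqrt n)$ of the identity in operator norm. Thus
\[
h_l(A+By)=\sum_{d=0}^lc_dh_d(y),\qquad c_0=O(L^2/\sqrt n),\qquad\sum_dc_d^2\le4 .
\]
For standard normal $\xi_i$ we have
$E\sum_{d=1}^l\{\sum_ih_d(\xi_i)\}^2=nl$. By the Cauchy--Schwarz
inequality,
\begin{equation}
\label{eq:bulk}
\sum_{i=1}^nh_l(A+B\xi_i)=O_P(\sqrt n\,L^2),
\end{equation}
uniformly over the above range of $(A,B)$. By contiguity
(\ref{eq:bulk}) holds under $p_n$ as well. In particular
$P(V>\sqrt n\,L^3)\to0$ under the null hypothesis.

Under the alternative, $V$ is the sum (\ref{eq:bulk}) plus the terms
$h_l(z_i)-h_l(A+B\xi_i)$ at the marked indices. By Lemma
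\ref{lem:hermite}, $|h_l|\le\sqrt n$ on $[-R,R]$, and $h_l>0$ outside
this interval because $R^2>4l$. So with probability tending to one each
of these $O_P(1)$ terms is at least $-2\sqrt n$. If $E_r$ fails, some
marked index has $z_i^2\ge(2r-o(1))L$, and by Lemma
\ref{lem:hermite}(ii) its term exceeds $n^{1/2+\eta}$ for some fixed
$\eta>0$. Therefore $P(V\le\sqrt n\,L^3,\ E_r^c)\to0$.

For $\alpha'<\alpha$ consider the test that rejects if $U>u_{\alpha'}$
or $V>\sqrt n\,L^3$. Its size tends to $\alpha'$. Since $E_r$ and $\xi$
are independent, its probability of acceptance under the alternative is
at most $e^{-\Lambda(r)}\Phi(u_{\alpha'}-\delta)+o(1)$. Letting
$\alpha'\uparrow\alpha$ and $r\downarrow r(c)$ completes the proof.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:power}}
\label{app:power}

Put $\omega=m^{1-j/2}$. Decompose an observation as $x=Y+J$, where this
time $J$ is the sum of the jumps of $X(\cdot)/\sqrt m$ on $[0,m]$ that
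exceed 1 in absolute value. The expected number of these jumps tends to
zero, and
\[
E(|J|+|J|^j)\le C\omega\int_{|u|>\sqrt m}|u|^j\nu(du)=o(\omega).
\]
The variable $Y$ converges in law to $N(0,1)$. Its jumps, mean and
variance are bounded, so each of its moments is bounded in $m$. By
independence, $E|H_l(x)-H_l(Y)|=o(\omega)$ for $l\le j$. Lyapunov's
central limit theorem, applied to $H_l(Y)$, now gives
\[
\bar H_l:=\frac1n\sum_iH_l(x_i)=EH_l(x)+\sqrt{l!/n}\,Z_l+o_P(\omega),
\]
where $Z_l$ is asymptotically standard normal. Here $EH_l(x)=0$ for
$1\le l<j$, and $EH_j(x)=\kappa_j\omega$.

The statistic $\tilde m_3$ (if $j=3$) or $\tilde m_4-3$ (if $j=4$) is a
smooth function of $\bar H_1,\dots,\bar H_j$ near the origin, of the
form $\bar H_j+O(\sum_l\bar H_l^2)$. Multiplied by $\sqrt{n/j!}$ it
therefore equals
\[
Z_j+\kappa_j\omega\sqrt{n/j!}\,(1+o_P(1))+o_P(1).
\]
On this scale the critical value tends to $u_\alpha$. The proposition
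follows by considering subsequences on which $\omega\sqrt n$ has a
limit in $[0,\infty]$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:iff}}
\label{app:iff}

We apply Theorem \ref{thm:main} to $F_n=P_m$, for which
$\nu_n(|x|>y)=mG(y\sqrt m)$.

\begin{lemma}
\label{lem:verify}
Under Assumption \ref{ass:2}, let $n,m\to\infty$ with $n=O(m^2)$ and
\begin{equation}
\label{eq:polylog}
n\int_{|u|>\sqrt m/L}u^2\nu(du)=O(L^{K'})\quad\text{for some }K' .
\end{equation}
Then $\sqrt n\,(\gamma_1,\gamma_2-1)\to0$, and Assumption
\ref{ass:1}(iii) and the first condition of Assumption \ref{ass:1}(ii)
hold. In Case $j$, if also $n/m^{j-2}\to N<\infty$, then Assumption
\ref{ass:1}(i) holds with $\delta=\kappa_j\sqrt{N/j!}$.
\end{lemma}

\begin{proof}
The integral in (\ref{eq:polylog}) is $I=\int_{|x|>1/L}x^2\nu_n(dx)$. We
have $1-\gamma_2=I$, $|\gamma_1|\le LI$ and $\nu_n(|x|>1/L)\le L^2I$.
There are $t_0>0$ and $\vartheta<1$ such that $|\psi(t)|\le e^{-t^2/4}$
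for $|t|\le t_0$ and $|\psi(t)|\le\vartheta$ for $|t|>t_0$. Hence
\[
\int_{|t|>L/2}|\psi(t/\sqrt m)|^m\,dt
\le Ce^{-L^2/16}+C\sqrt m\,\vartheta^{\,m-m_0}=o(1/n).
\]
For $l=3,4$ we have
$\gamma_l=m^{1-l/2}\int_{|u|\le\sqrt m/L}u^l\nu(du)$, and
$\sqrt m/L\to\infty$. So $\sqrt n\,\gamma_j\to\kappa_j\sqrt N$ in Case
$j$. In Case 3, $\gamma_4\le C/(L\sqrt m)=o(n^{-1/2})$. In Case 4,
$\gamma_3=-\int_{|x|>1/L}x^3\nu_n(dx)$, and the Cauchy--Schwarz
inequality gives $n\gamma_3^2\le nI\kappa_4/m\to0$.
\end{proof}

Put $b=2j-2$, so that (b) reads $G(t)=o(t^{-b}(\log t)^{b/2})$. The
implication (a)$\Rightarrow$(c) follows from $\beta_j\le\pi_{k_n}$.

\medskip\noindent(b)$\Rightarrow$(a).
It suffices to treat sequences with $m\to\infty$ and
$n/m^{j-2}\to N\in[0,\infty]$. Let $0<N<\infty$. Then $L\asymp\log m$.
Condition (b) gives
$\int_{|u|>t}u^2\nu(du)=O(t^{2-b}(\log t)^{b/2})$, and hence
(\ref{eq:polylog}). It also gives $nmG(\sqrt{2rmL})\to0$ for every
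$r>0$. Thus Theorem \ref{thm:main} applies with $\Lambda=0$, and
\[
\pi_\infty(n,P_m)\to\Phi\big(\kappa_j\sqrt{N/j!}-u_\alpha\big).
\]
This is the limit of $\beta_j$ by Proposition \ref{prop:power}. If
$N=\infty$, then $\beta_j\to1$. If $N=0$, then $\pi_\infty\to\alpha$ by
the last display and monotonicity in $n$. In this case also
$\beta_j\to\alpha$, by Proposition \ref{prop:power} when $n\to\infty$
and by the central limit theorem when $n$ is bounded.

\medskip\noindent(c)$\Rightarrow$(b).
Suppose that (b) fails, and fix any $c\in(0,1/2)$. There are
$\epsilon>0$ and $s_i\to\infty$ with
$s_i^bG(s_i)\ge\epsilon(\log s_i)^{b/2}$. We first replace the $s_i$ by
points around which $G$ is under control. This is the device of P\'olya
peaks (Section 2.5 of \cite{BGT}).

Let $w(y)=\min(y^b,y^3)$. Since $t^2G(t)\le1$ and $t^3G(t)\to0$ at
infinity, the function $t\mapsto G(t)w(t/s_i)$ is bounded on
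$(0,\infty)$. Choose $t_i$ at which it is at least half of its
supremum. From $w(xy)\ge w(x)w(y)$ we get
\begin{equation}
\label{eq:peak}
G(yt_i)\le2G(t_i)\max(y^{-b},y^{-3}),\qquad y>0 .
\end{equation}
Comparison with $t=s_i$ gives
\[
t_i^bG(t_i)\ge\frac\epsilon2\max\{1,(t_i/s_i)^{b-3}\}(\log s_i)^{b/2}.
\]
The left-hand side is at most $t_i^{b-2}$, so $t_i\to\infty$. Since
$t^{b-3}(\log t)^{-b/2}$ is eventually increasing, we conclude that
\begin{equation}
\label{eq:heavy}
t_i^bG(t_i)\ge\frac\epsilon2(\log t_i)^{b/2}.
\end{equation}

By (\ref{eq:peak}) and Helly's theorem we may assume that
$G(yt_i)/G(t_i)$ converges to a finite nonincreasing function $G_*(y)$
at its continuity points. We have $G_*(y)\ge1$ for $y<1$, and
$G_*(\infty)=0$. Choose $y<1$ such that all the points $y\,r(c)^{d/2}$,
$d=0,1,\dots$, are continuity points; only countably many $y$ are
excluded. Since $r(c)>1$, the function $G_*$ is not constant on these
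points. So one of them, say $y_0$, satisfies
$G_*(y_0)>G_*(y_0\sqrt{r(c)})$.

Now choose integers $n=n_i$ and times $m=m_i$ by
\[
\frac{n}{\log n}\sim\frac{2}{y_0^2t_i^2G(t_i)},\qquad
m=\frac{y_0^2t_i^2}{2\log n}.
\]
Then $n\to\infty$ and $nmG(t_i)\to1$. By (\ref{eq:heavy}),
$\log n=O(\log t_i)$. Hence $m\to\infty$ and
\[
n/m^{j-2}\le C(\log n/\log t_i)^{j-1}=O(1).
\]
Pass to a subsequence on which this ratio converges. We have
$\sqrt m/L=y_0t_i/\sqrt{2L^3}$, so (\ref{eq:peak}) yields
\[
n\int_{|u|>\sqrt m/L}u^2\nu(du)\le C\,nt_i^2G(t_i)\,L^{3(b-2)/2}.
\]
As $nt_i^2G(t_i)=O(L)$, condition (\ref{eq:polylog}) holds. Finally, at
continuity points,
\[
n\nu_n(x^2>2rL)=nmG(y_0\sqrt r\,t_i)\to\Lambda(r):=G_*(y_0\sqrt r).
\]
By Lemma \ref{lem:verify} and Theorem \ref{thm:main},
\[
\pi_\infty(n,P_m)-\pi_{k_n}(n,P_m)\to
\big(e^{-\Lambda(r(c))}-e^{-\Lambda(1)}\big)\Phi(u_\alpha-\delta)>0 .
\]
Since $c$ was arbitrary, (c) fails. \hfill$\Box$

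\subsection{Proofs of Theorem \ref{thm:rv} and Corollary \ref{co:root}}
\label{app:rv}

In Theorem \ref{thm:rv} we have $n=m^{a/2-1+o(1)}$. Thus $n=O(m^2)$ and
$2L\sim(a-2)\log m$, and regular variation gives
\[
nmG(\sqrt{2rmL})\to\Lambda(r):=\lambda r^{-a/2}.
\]
Karamata's theorem and Potter's bound (Section 1.5 of \cite{BGT}) give
\[
\int_{|u|>t}u^2\nu(du)=O(t^2G(t)),\qquad
G(\sqrt m/L)\le CL^{3(a+1)/2}G(\sqrt{2mL}).
\]
These imply (\ref{eq:polylog}), so the first part of Lemma
\ref{lem:verify} applies. For $l=3,4$,
\[
|\gamma_l|\le m^{1-l/2}\int_{|u|\le\sqrt m}|u|^l\nu(du)
\le m^{1-\min(l,a)/2+o(1)},
\]
which is $o(n^{-1/2})$ when $2<a<2l-2$. There remains $\gamma_3$ in the
case $4\le a<6$. Then $\kappa_3=0$, and so
\[
|\gamma_3|\le m^{-1/2}\int_{|u|>\sqrt m/L}|u|^3\nu(du)
=m^{1-a/2+o(1)}=o(n^{-1/2}).
\]
Hence Assumption \ref{ass:1} holds with $\delta=0$, and Theorem
\ref{thm:rv} follows from Theorem \ref{thm:main}.

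For the first part of the corollary we may assume, by monotonicity,
that $n\sim Cm^{(j-2)/2}(\log m)^{j/2}$. Since the $j$-th moment is
finite,
\[
G(t)=o(t^{-j}),\qquad\int_{|u|>t}u^2\nu(du)=o(t^{2-j}).
\]
Thus (\ref{eq:polylog}) holds and $\Lambda=0$. Also $n/m^{j-2}\to0$, so
$\delta=0$ by Lemma \ref{lem:verify}, and Theorem \ref{thm:main} gives
$\pi_\infty\to\alpha$.

For the second part take $j<a<j+2\epsilon$, so that $a<2j-2$. Let $\nu$
have the density $C|u|^{-1-a}$ on $u>1$ if $j=3$, and on $|u|>1$ if
$j=4$. Choose $C$ so that $\int u^2\nu(du)=1/2$, add a Gaussian
component of variance $1/2$, and center the process. Then Assumption
\ref{ass:2} and Case $j$ hold, and $n/N(m)\to\infty$. Theorem
\ref{thm:rv} and monotonicity give $\pi_\infty\to1$, while Proposition
\ref{prop:power} gives $\beta_j\to\alpha$. \hfill$\Box$

\section{Growth of the Hermite polynomials}
\label{app:hermite}

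The function $r(c)$ comes from the exponential rate in the
Plancherel--Rotach formulas (Section 8.22 of \cite{Szego}). We need
only the following two bounds, which have short direct proofs.

\begin{lemma}
\label{lem:hermite}
Let $0<c<1/2$.

\noindent (i) For $r<r(c)$ there is $\eta>0$ such that, for large $n$,
\[
\sum_{l=0}^kh_l(x)^2\le n^{1-\eta}\qquad(k\le cL,\ x^2\le2rL).
\]

\noindent (ii) Let $k$ be even. Then $h_k(x)>0$ for $x^2\ge4k$. If
$k/L\to c$ and $r>r(c)$, there is $\eta>0$ such that, for large $n$,
\[
h_k(x)\ge n^{1/2+\eta}\qquad(x^2\ge2rL).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be as in (\ref{eq:r}). Mehler's formula states that
\[
\sum_{l=0}^\infty e^{-l\tau}h_l(x)^2
=(1-e^{-2\tau})^{-1/2}\exp\Big(\frac{x^2}{1+e^\tau}\Big).
\]
So the sum in (i) is at most $Cn^{c\tau+2r/(1+e^\tau)}$. Since
$2r(c)=c(1+e^\tau)(1+e^{-\tau})$, the exponent equals 1 at $r=r(c)$,
and it is smaller for $r<r(c)$. This proves (i).

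For (ii) we may take $x\ge2\sqrt k$. For $1\le l\le k$ put
$Q_l(x)=(x+\sqrt{x^2-4l})/2$. This decreases in $l$ and satisfies
$x-l/Q_l=Q_l$. From $H_1/H_0=x$ and $H_{l+1}/H_l=x-lH_{l-1}/H_l$ we
obtain by induction that $H_l/H_{l-1}\ge Q_l$. Hence
\[
H_k(x)\ge\prod_{l=1}^kQ_l(x)>0 .
\]

Let $y=2\cosh(\tau/2)$, so that $ky^2\sim2r(c)L$. Then
$Q_l(y\sqrt k)=\sqrt k\,Q(l/k)$, where $Q(s)=(y+\sqrt{y^2-4s})/2$. We
have $s=Q(y-Q)$, $Q(0)=y$ and $Q(1)=e^{\tau/2}$. Integration by parts
gives
\[
\int_0^1\log Q(s)\,ds=\frac\tau2+\int_{e^{\tau/2}}^y(y-Q)\,dQ
=\frac{\tau+e^{-\tau}}2 .
\]
Fix $1<\lambda<\sqrt{r/r(c)}$. If $x^2\ge2rL$, then
$x\ge\lambda y\sqrt k$ for large $n$, and so
$Q_l(x)\ge\lambda Q_l(y\sqrt k)$. Since $\log(k^k/k!)=k+o(k)$,
\[
\log h_k(x)^2\ge k\{2\log\lambda+1+\tau+e^{-\tau}+o(1)\}
=\{1+2c\log\lambda+o(1)\}L .
\]
This proves (ii).
\end{proof}

\setlength{\bibsep}{1pt}
\end{document}
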